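# Reaching the Chernoff exponent between quantum ensembles can take $N^2$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two uniform ensembles of $N$ pure states, sampled with labels of unknown meaning, Yao and Zhuang showed that the optimal error decays in the number $M$ of samples with an exponent $E$ fixed by the Wasserstein distance. We determine how far this law extends to finite $M$. For every fixed $E$, as $N\to\infty$, the worst-case exponent is $E/2$ when $N\log N\ll M\ll N^2$, and it is $E$ when $M\gg N^2$. Two regular polygons on the Bloch sphere attain the worst case. For $E\le1$, with $N$ and $ME/N$ above an absolute constant, the worst-case error is $e^{-ME}(1+ME/N^2)^{\Theta(N^2)}$. The delay also affects random qubit ensembles drawn from two smooth perturbations of the Haar measure. In the limit of weak perturbation, taken after $N\to\infty$, their exponent jumps from $E/2$ to $E$ at $M=N^2$. The same jump occurs for suitable exact qubit $t$-designs, for every $t$.

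---

A sample from a quantum ensemble consists of a state and a label. The label tells the observer which samples are copies of one another, but it does not say which member of the ensemble they are. This form of access has recently been studied for distance estimation [1] and for hypothesis testing [2]. For two uniform ensembles of $N$ pure states, Yao and Zhuang [2] proved that the error exponent is $E=-\log(1-W)$, where $W$ is the Wasserstein distance with infidelity cost. Thus, in the limit of many samples, ignorance of the labeling is no worse than knowing the least favorable one.

Their upper bound on the error contains an ensemble-dependent constant obtained by compactness, so it does not say when this limit is reached. Classically, a union bound over labelings costs a factor $N!$, which is negligible once $M\gg N\log N$. One might expect pure states to behave in the same way.

Results on composite quantum hypotheses do not settle this question. Finite sets of pure states attain their worst pairwise exponent, but the proof waits until the tensor powers are nearly orthogonal [3]. Fidelity bounds guarantee half of that exponent [4], and averaging over a continuous symmetry can lower the exponent [5]. Recent one-shot bounds for multiple hypotheses [6,7] also charge for confusing two labelings of the same ensemble, and such pairs can have exponent $O(1/N)$. Sequential elimination [8], applied to the list of all labelings, gives a polynomial prefactor whose degree is of order $N!$.

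In this work, we show that the relevant scale is $N^2$. Below it, two explicit qubit ensembles lose a full factor of two in the exponent, whatever collective measurement is used. Above it, single-copy measurements attain $E$ for every pair. For random qubit ensembles near the Haar measure, we locate the change at $M=N^2$, including the constant. We also determine the worst-case prefactor up to the constant in its exponent. The main tool is an interpolation identity that constructs, for $M\le N(N-1)$, a large family of vectors shared by the supports of any two qubit ensembles.

*Quantum ensembles and the finite-sample error.—* Let $\mathcal E_h=\{(1/N,\psi_i^{(h)})\}_{i=1}^N$, $h=0,1$, each consist of $N\ge2$ distinct pure states. The hypotheses have equal priors, and logarithms are natural. We use the following equivalent form of the sampling model, established in Ref. [2]. A uniformly random permutation $\pi\in S_N$ is drawn once and kept hidden. Each of the $M$ samples is an independent uniform label $j\in[N]$ together with one copy of $\psi^{(h)}_{\pi(j)}$.

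If label $j$ occurs $n_j$ times, the tester holds

$$
\rho_{h,\mathbf n}=\frac1{N!}\sum_{\pi\in S_N}|\Psi_\pi^{(h)}\rangle\langle\Psi_\pi^{(h)}|,\qquad 
\Psi_\pi^{(h)}=\bigotimes_{j=1}^N\big(\psi^{(h)}_{\pi(j)}\big)^{\otimes n_j}.
$$

For positive operators, put $\operatorname{err}(\rho,\rho')=\min_{0\le\Lambda\le I}\operatorname{Tr}[\rho(I-\Lambda)+\rho'\Lambda]$, and write $\operatorname{err}(\mathbf n)=\operatorname{err}(\rho_{0,\mathbf n},\rho_{1,\mathbf n})$. The minimum Bayes error is

$$
P_e^{(M)}=\tfrac12\,\mathbb E\operatorname{err}(\mathbf n),\tag{1}
$$

where $\mathbf n$ is multinomial. Since copies can be discarded, $\operatorname{err}(\mathbf n)$ is nonincreasing in each $n_j$, and $P_e^{(M)}$ is nonincreasing in $M$.

With $F_{ij}=|\langle\psi_i^{(0)}|\psi_j^{(1)}\rangle|^2$, define

$$
e^{-E}=1-W=\max_{\pi\in S_N}\frac1N\sum_{i=1}^NF_{i,\pi(i)}.
$$

We assume $0<E<\infty$. The proofs in Ref. [2] give

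$$
\tfrac14e^{-ME}\le P_e^{(M)}\le K(\mathcal E_1)\,e^{-ME},\tag{2}
$$

where $K(\mathcal E_1)$ is finite but unspecified. Let $P^\star_N(M,E)$ be the supremum of $P_e^{(M)}$ over all pairs with cardinality $N$ and exponent $E$, in any dimension. It is the best upper bound that can be stated in terms of $N$, $M$ and $E$ alone.

*Universal bounds.—* We begin with two explicit replacements for the upper bound in Eq. (2) (see Appendix A for a proof).

**Theorem 1 (Finite-sample upper bounds).** *Every pair of uniform $N$-state pure ensembles with exponent $E$ satisfies*

$$
P_e^{(M)}\le\tfrac12\sqrt{N!}\;e^{-ME/2},\tag{3}
$$

$$
P_e^{(M)}\le\tfrac12\,e^{-ME}\left(1+\frac{M(e^E-1)}{N^2}\right)^{2N^2}.\tag{4}
$$

*The bound (4) is achieved by adaptive two-outcome measurements on single copies.*

Equation (3) is a fidelity bound of the type used in Ref. [4]. The test behind Eq. (4) adapts the receiver of Nair, Guha and Tan [8]. It eliminates label–state pairs, of which there are only $N^2$, instead of whole labelings. Our main results are lower bounds showing that neither the factor $1/2$ in Eq. (3) nor the scale $N^2$ in Eq. (4) can be improved.

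*Testing between two polygons.—* Given $E$, choose $p\in(0,1/2)$ with $4p(1-p)=e^{-E}$, and set

$$
\psi_z^{(0)}=\sqrt{1-p}\,|0\rangle+z\sqrt p\,|1\rangle,\qquad 
\psi_z^{(1)}=\sqrt p\,|0\rangle+z\sqrt{1-p}\,|1\rangle.\tag{5}
$$

As $z$ ranges over the $N$-th roots of unity, these states form two regular polygons at opposite latitudes. Each cross fidelity is at most $e^{-E}$, with equality for equal $z$. The pair therefore has exponent $E$. Its finite-sample error is much larger than $e^{-ME}$ (see Appendix B for a proof).

**Theorem 2 (Half of the exponent).** *There is an absolute constant $C$ such that, for all $E>0$, $N\ge2$ and $1\le M\le N(N-1)$, the ensembles (5) satisfy*

$$
-\log P_e^{(M)}\le\frac{ME}2+\frac{M^2}{5N^2}+NE+CN\log N.
$$

Combining this with Eqs. (2)–(4) gives the worst-case exponent on both sides of $N^2$.

**Corollary 1 (Worst-case exponent).** *Fix $E>0$ and let $N\to\infty$. Then*

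$$
-\frac1M\log P_N^\star(M,E)\longrightarrow
\begin{cases}
E/2,& M/(N\log N)\to\infty\text{ and }M/N^2\to0,\\
E,& M/N^2\to\infty.
\end{cases}
$$

*Both limits are attained by the qubit ensembles (5).*

For a target error $\delta$ with $N\log N\ll\log(1/\delta)\ll N^2$, these ensembles need $(2+o(1))\log(1/\delta)/E$ samples. This is twice the number suggested by the Chernoff exponent.

If $z$ were a continuous phase, averaging over it would remove all coherence between different excitation numbers, as in Ref. [5]. Here the states are finite in number and are assigned to labels without replacement. The rotational symmetry of the polygons then dephases the excitation number only modulo $N$, which does not explain a loss at $M\gg N$.

The loss persists because of antisymmetry. Suppose that $q$ labels carry $q-1$ copies each. Each of them then lives in a $q$-dimensional space, so their totally antisymmetric state is unique. It is the filled lowest Landau level on the sphere [9], and it is the same for all ensembles. We show that once these labels are in this state, superpositions of labelings can place the other labels at arbitrary points of the sphere. This recovers the continuous phase at a cost that can be computed.

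*Random ensembles and state designs.—* The effect does not require symmetry. Identify qubit states with points of the unit sphere, and let $\omega$ be the uniform probability measure. Define

$$
c(x,y)=1-|\langle x|y\rangle|^2,\qquad D(\alpha,\beta)=-\iint\log c(x,y)\,d\alpha(x)\,d\beta(y).
$$

Thus $c$ is one quarter of the squared chordal distance, and $D$ is the logarithmic energy. Call a sequence of $N$-point sets $\{x_i\}$ *$\mu$-regular* if its empirical measures converge weakly to $\mu$ and

$$
-\frac1{N^2}\sum_{i\ne k}\log c(x_i,x_k)\longrightarrow D(\mu,\mu).
$$

The second condition excludes strong clustering. Near the Haar measure, regular ensembles have a sharp threshold (see Appendix C for a proof).

**Theorem 3 (Doubling at $M=N^2$).** *Let $g_0\ne g_1$ be smooth real functions of mean zero on the sphere, and put $\mu_h=(1+\epsilon g_h)\omega$. For each small $\epsilon>0$, let $\mathcal E_h$ be any $\mu_h$-regular sequence of uniform qubit ensembles. Suppose $M/N^2\to\theta\in(0,\infty)$ with $\theta\neq1$. Then*

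$$
\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\left|\frac{-\log P_e^{(M)}}{ME}-R(\theta)\right|=0,\qquad 
R(\theta)=\begin{cases}1/2,&\theta<1,\\1,&\theta>1.\end{cases}
$$

**Corollary 2 (Examples).** *The hypotheses of Theorem 3 hold almost surely when the states of $\mathcal E_h$ are drawn independently from $\mu_h$. If $g_0,g_1$ are spherical harmonics of degree $t+1$, they also hold for sequences that are exact $t$-designs for all large $N$.*

For instance, $g_0=0$ describes a test of a Haar-random ensemble against a weakly biased one. Neither the threshold nor the size of the jump depends on the bias. A typical label has about $M/N$ copies, so its symmetric subspace has dimension about $M/N$. The jump occurs when this dimension passes $N$. It is analogous to the critical density for interpolation by coherent states [10].

*Optical constellations and the worst-case prefactor.—* Corollary 1 keeps $E$ fixed and ignores subexponential factors. Rings of coherent states, as used in phase-shift keying, show that Eq. (4) also has the correct form for small $E$ and for arbitrarily large $M$ (see Appendix D for a proof).

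**Theorem 4 (Worst-case prefactor).** *There are absolute constants $c_0,C_0>0$ such that, whenever $0<E\le1$, $N\ge C_0$ and $ME\ge C_0N$,*

$$
\left(1+\frac{ME}{N^2}\right)^{c_0N^2}\le e^{ME}P_N^\star(M,E)\le\left(1+\frac{ME}{N^2}\right)^{4N^2}.
$$

In this range, $-\log P_N^\star=(1-o(1))ME$ holds if and only if $ME/N^2\to\infty$. Moreover, $K(\mathcal E_1)$ in Eq. (2) cannot be replaced by any function of $N$ and $E$. Each individual pair has a bounded prefactor, but the worst prefactor grows as a power $M^{\Theta(N^2)}$.

*Discussions.—* In the worst case, the Wasserstein exponent describes the test only at error probabilities below $e^{-\Theta(N^2)}$. At fixed $E$, the fidelity bound gives the exact worst-case exponent throughout $N\log N\ll M\ll N^2$.

We have not determined the worst-case exponent when $M/N^2$ is constant, nor the best constants in Theorem 4. Theorem 3 takes $N\to\infty$ before $\epsilon\to0$, and it does not assert a discontinuity at fixed $\epsilon$. For random ensembles in dimension $d$, dimension counting suggests a threshold of order $N^{d/(d-1)}$. Our interpolation identity is specific to qubits, and we leave that case open.

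## Appendix A: Proof of Theorem 1

**Fidelity bound.** The Fuchs–van de Graaf inequality [11] states that $\operatorname{err}(\rho,\rho')\le\|\sqrt\rho\sqrt{\rho'}\|_1$ for states. Our states have rank at most $N!$, so

$$
\operatorname{err}(\mathbf n)^2\le N!\operatorname{Tr}(\rho_{0,\mathbf n}\rho_{1,\mathbf n})=\frac1{N!}\sum_{\tau,\pi\in S_N}\prod_jF_{\tau(j),\pi(j)}^{\,n_j}.
$$

Each product has multinomial mean $\big(N^{-1}\sum_jF_{\tau(j),\pi(j)}\big)^M\le e^{-ME}$. Jensen's inequality gives Eq. (3).

**Sequential test.** Keep a list of excluded pairs in $[N]\times[N]$, initially empty. Before each sample, choose a permutation $\tau$ such that no pair $(j,\tau(j))$ is excluded. On receiving label $j$, measure the projector onto $\psi^{(0)}_{\tau(j)}$. If the outcome is negative, exclude $(j,\tau(j))$. Declare $h=1$ as soon as no admissible permutation remains. If one remains at the end, declare $h=0$.

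Under $h=0$, no pair of the hidden permutation is ever excluded, so the test makes no error. Under $h=1$, condition on the hidden permutation $\pi$ and on the past. The next outcome is negative with probability

$$
1-\frac1N\sum_jF_{\tau(j),\pi(j)}\ge W.
$$

Count all rounds after stopping as negative. The number of negative rounds then stochastically dominates $\operatorname{Bin}(M,W)$. An error requires at most $N^2-N$ of them, since each one before stopping excludes a new pair.

Put $b=M(e^E-1)/N^2$. For $0<s\le1$,

$$
2P_e^{(M)}\le\Pr[\operatorname{Bin}(M,W)\le N^2]\le s^{-N^2}(1-W+sW)^M\le e^{-ME}\big(e^{sb}/s\big)^{N^2}.
$$

Taking $s=1/(1+b)$ and using $b/(1+b)\le\log(1+b)$ proves Eq. (4). $\square$

## Appendix B: Interpolation identity and proof of Theorem 2

All our lower bounds select one vector from the support under each hypothesis.

**Lemma 1.** *Let $G=S_N$ or, if all $n_j$ are equal, let $G$ be any subgroup of $S_N$. Suppose $v_h=\sum_{\pi\in G}a_\pi^{(h)}\Psi_\pi^{(h)}\neq0$ with $|a_\pi^{(h)}|\le A$. Then*

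$$
\operatorname{err}(\mathbf n)\ge\frac1{|G|^2A^2}\,\frac{|\langle v_0|v_1\rangle|^2}{\|v_0\|^2+\|v_1\|^2}.
$$

*Proof.* Let $\rho_h^G$ be the average of $|\Psi^{(h)}_\pi\rangle\langle\Psi^{(h)}_\pi|$ over $G$. When the counts are equal, randomly permuting the label registers maps $\rho_h^G$ to $\rho_{h,\mathbf n}$. In either case, therefore, $\operatorname{err}(\mathbf n)\ge\operatorname{err}(\rho_0^G,\rho_1^G)$.

Cauchy–Schwarz gives $|v_h\rangle\langle v_h|\le|G|^2A^2\rho_h^G$. The function $\operatorname{err}$ is homogeneous and is monotone in each argument. With $S=\|v_0\|^2+\|v_1\|^2$, its value on the two rank-one operators is

$$
\tfrac12\Big(S-\sqrt{S^2-4|\langle v_0|v_1\rangle|^2}\Big)\ge|\langle v_0|v_1\rangle|^2/S.\qquad\square
$$

**Choice of counts.** Fix $1\le q\le N$ and put $L=N-q$. Give $q$ copies to each of the first $L$ labels, and $q-1$ copies to each of the last $q$ labels. The total is $q(N-1)$. These counts differ by at most one, so they form a mode of the multinomial distribution. There are at most $N^{2N}$ count vectors, so this one has probability at least $N^{-2N}$.

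Suppose that, for these counts, one vector $v$ has an expansion under both hypotheses with all coefficients of modulus at most $A$. Equation (1) and Lemma 1 give

$$
P_e^{(M)}\ge\tfrac14N^{-4N}\,\frac{\|v\|^2}{A^2}\qquad\text{for all }M\le q(N-1).\tag{B1}
$$

**Common vectors.** For $x,y\in\mathbb C^2$, write $[x,y]=\det(x,y)$. Unit vectors satisfy $|[x,y]|^2=c(x,y)$. For a tuple of vectors, put $V(x)=\prod_{i<k}[x_i,x_k]$.

Fix a unit vector $\Sigma$ in the one-dimensional space $\bigwedge^q\operatorname{Sym}^{q-1}(\mathbb C^2)$. Expanding in the Dicke basis and evaluating a Vandermonde determinant gives

$$
\sum_{\tau\in S_q}\operatorname{sgn}(\tau)\bigotimes_{j=1}^qx_{\tau(j)}^{\otimes(q-1)}=\gamma_qV(x_1,\dots,x_q)\,\Sigma,\qquad\gamma_q^2=q!\prod_{k=0}^{q-1}\binom{q-1}k,\tag{B2}
$$

for a suitable fixed phase of $\Sigma$. The binary entropy has integral $1/2$ over $[0,1]$, so Stirling's formula gives $\log\gamma_q^2=q^2/2+O(q\log 2q)$.

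The next proof uses a Vandermonde factor to enforce distinct indices, a device familiar from the polynomial method [12].

**Lemma 2 (Interpolation identity).** *Let $x_1,\dots,x_N$ be the states of a qubit ensemble, with the counts chosen above. For any pairwise nonproportional nonzero $y_1,\dots,y_L\in\mathbb C^2$,*

$$
Y(y):=\bigotimes_{j=1}^Ly_j^{\otimes q}\otimes\Sigma=\sum_{\pi\in S_N}a_\pi(y)\,\Psi_\pi,
$$

*with coefficients that are continuous in $y$ and satisfy*

$$
|a_\pi(y)|=\frac{\prod_{j=1}^L\prod_{k\ne\pi(j)}|[y_j,x_k]|}{\gamma_q\,|V(x)|\,|V(y)|}.\tag{B3}
$$

*Proof.* A homogeneous polynomial $Q$ of degree $N-1$ on $\mathbb C^2$ obeys Lagrange's formula

$$
Q(y)=\sum_{i=1}^NQ(x_i)\prod_{k\ne i}\frac{[y,x_k]}{[x_i,x_k]}.
$$

The vector $V(y)\bigotimes_jy_j^{\otimes q}$ is homogeneous of degree $L-1+q=N-1$ in each $y_j$. Interpolating in every variable gives

$$
V(y)\bigotimes_jy_j^{\otimes q}=\sum_{\alpha:[L]\to[N]}V(x_\alpha)\prod_{j=1}^L\prod_{k\ne\alpha(j)}\frac{[y_j,x_k]}{[x_{\alpha(j)},x_k]}\ \bigotimes_jx_{\alpha(j)}^{\otimes q},
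$$

where $x_\alpha=(x_{\alpha(1)},\dots,x_{\alpha(L)})$. Only injective $\alpha$ contribute, because otherwise $V(x_\alpha)=0$.

Tensor this identity with $\Sigma$. In the term indexed by $\alpha$, expand $\Sigma$ by Eq. (B2), using the $q$ states $x_{\alpha^c}$ that $\alpha$ leaves unused. Every permutation then occurs exactly once. Equation (B3) follows from

$$
|V(x_{\alpha^c})|\prod_{j=1}^L\prod_{k\ne\alpha(j)}|[x_{\alpha(j)},x_k]|=|V(x_\alpha)|\,|V(x)|.
$$

Indeed, both sides count each pair inside the image of $\alpha$ twice and every other pair once. $\square$

**Proof of Theorem 2.** Let $q$ be the smallest even integer with $q(N-1)\ge M$. If it exceeds $N$, take $q=N$. Then $qL$ is even, $M\le q(N-1)\le M+2N$, and $q^2\le M^2/N^2+O(N)$.

Put $\beta=\sqrt{p(1-p)}=e^{-E/2}/2$. Let $y_j^{(h)}(\varphi)$ be the state (5) with $z=e^{i\varphi+2\pi ij/L}$, and define

$$
v=\frac1{2\pi}\int_0^{2\pi}e^{-i\varphi qL/2}\,Y\big(y^{(h)}(\varphi)\big)\,d\varphi.
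$$

If $L=0$, this means $v=\Sigma$. The integral projects the first $qL$ qubits onto Hamming weight $qL/2$. Each surviving string has an amplitude of modulus $\beta^{qL/2}$, whose phase does not depend on $h$. Thus $v$ is the same vector for both hypotheses, and

$$
\|v\|^2=\binom{qL}{qL/2}\beta^{qL}\ge\frac{e^{-EqL/2}}{qL+1}.
$$

For unimodular $z,z'$, we have $|[\psi_z^{(h)},\psi_{z'}^{(h)}]|=\beta|z-z'|$. If $z_1,\dots,z_N$ are the $N$-th roots of unity, then

$$
\prod_{k\ne i}|z-z_k|=\Big|\sum_{l=0}^{N-1}(z/z_i)^l\Big|\le N.
$$

The Vandermonde product of a regular $m$-gon on the unit circle has modulus $m^{m/2}\ge1$. Also $\binom N2+\binom L2-L(N-1)=\binom q2$. Lemma 2 therefore expands $v$ under either hypothesis with

$$
A\le N^N\gamma_q^{-1}\beta^{-\binom q2}.
$$

Substitution in Eq. (B1) yields

$$
-\log P_e^{(M)}\le\frac E2\,q(N-1)+\Big(\log2-\frac12\Big)q^2+O(N\log N).
$$

Since $\log2-1/2<1/5$, the theorem follows. $\square$

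## Appendix C: Proofs of Theorem 3 and Corollary 2

Put $g=g_1-g_0$, let $u$ solve $-\Delta u=g$ on the unit sphere, and set

$$
J=\int|\nabla u|^2d\omega>0,\qquad w=\epsilon^2J/8.
$$

Here $o(1)$ refers to $N\to\infty$ at fixed $\epsilon$. Implied constants may depend on $g_0,g_1,\theta$ and on any displayed subscript.

Optimal transport with a continuous cost on the sphere is continuous under weak convergence. Between uniform $N$-point sets, it is attained by a permutation [13]. Lemma 3 in Appendix E thus gives

$$
\lim_{N\to\infty}E=2w+O(\epsilon^3)>0.\tag{C1}
$$

By Eqs. (2) and (3), every limit point of $-\log P_e^{(M)}/(ME)$ lies in $[1/2,1]$. It remains to bound the error from below when $\theta<1$, and from above when $\theta>1$.

### 1. Below the threshold

We construct a common vector as a contour integral. Moving the contour in opposite directions gives its expansions under the two hypotheses.

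**An analytic family.** Take $q=\lceil M/(N-1)\rceil$, so that $q/N\to\theta$ and $L/N\to\ell:=1-\theta$. Define $\lambda$ by

$$
\ell\lambda+\theta\omega=\tfrac12(\mu_0+\mu_1).
$$

For small $\epsilon$, this is a probability measure with smooth density $1+O(\epsilon)$. Choose a $\lambda$-regular sequence $y_1,\dots,y_L$. Such sequences exist by the first paragraph of part 3 below.

Let $H(y)=\frac12\nabla u(y)\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ is the vector of Pauli matrices. The gradient is tangent to the sphere, so $\langle y|H(y)|y\rangle=0$. For $\zeta\in\mathbb C$, it follows that

$$
\langle y|e^{\zeta H(y)}|y\rangle=\cosh\big(\tfrac12\zeta|\nabla u(y)|\big),\qquad
\|e^{\zeta H(y)}y\|^2=\cosh\big(|\nabla u(y)|\operatorname{Re}\zeta\big).\tag{C2}
$$

Let $\Phi_\zeta(y)$ be the Bloch vector of the normalized state $e^{\zeta H(y)}y$. This map is smooth in $(\zeta,y)$, and it is a diffeomorphism of the sphere for small $|\zeta|$. At $\zeta=0$, its derivative in $\operatorname{Re}\zeta$ is $\nabla u$. Its derivative in $\operatorname{Im}\zeta$ is $\nabla u$ rotated by a right angle, which has zero divergence. Hence the image $\lambda_\zeta$ of $\lambda$ satisfies, uniformly on the sphere,

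$$
\frac{d\lambda_\zeta}{d\omega}=\frac{d\lambda}{d\omega}+g\operatorname{Re}\zeta+O(|\zeta|^2+\epsilon|\zeta|).\tag{C3}
$$

Fix $T\ge1$, and take $\epsilon$ small in terms of $T$. Write $\zeta=\epsilon z/2$ and $z=s+ir$. The vector

$$
Y_z=\bigotimes_{j=1}^L\big(e^{\epsilon zH(y_j)/2}y_j\big)^{\otimes q}\otimes\Sigma
$$

is an entire function of $z$. Let $a_\pi^{(h)}(z)$ be its coefficients from Lemma 2 under hypothesis $h$.

**Size of the coefficients.** Put $s_0=-1$ and $s_1=1$. We claim that, uniformly in $\pi$, $|s|\le1$ and $|r|\le T$,

$$
\frac1{N^2}\log|a_\pi^{(h)}(z)|^2\le w\big[\theta+\ell(s-s_h)^2\big]+O_T(\epsilon^3)+o(1).\tag{C4}
$$

By compactness, it suffices to prove this along an arbitrary convergent sequence $\zeta_N\to\zeta$, with arbitrary permutations.

First normalize the $L$ vectors in $Y_z$. By Eq. (C2) and $\log\cosh t\le t^2/2$, their norms contribute at most $w\theta\ell s^2+O(\epsilon^3)+o(1)$ to the left side of Eq. (C4). We now treat the factors of Eq. (B3) for the normalized vectors.

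1. The factor $\gamma_q$ contributes $-\theta^2/2+o(1)$.

2. By regularity, $V(x)$ contributes $\frac12D(\mu_h,\mu_h)+o(1)$.

3. The factor $V(y)$ contributes $\frac12\ell^2D(\lambda_\zeta,\lambda_\zeta)+o(1)$. To see this, note that $\log[c(\Phi_\zeta y,\Phi_\zeta y')/c(y,y')]$ is bounded and is continuous off the diagonal. The diagonal is $\lambda\otimes\lambda$-null, so the empirical average of this function converges to its integral. Replacing $\zeta$ by $\zeta_N$ changes the function uniformly by $o(1)$, because $\Phi_{\zeta_N}\circ\Phi_\zeta^{-1}$ tends to the identity in $C^1$.

4. The numerator contributes at most $-\ell D(\mu_h,\lambda_\zeta)+o(1)$. To see this, replace $c$ by $\max(c,\delta)$. Restoring the $L$ omitted factors costs at most $L\log(1/\delta)/N^2$. Use weak convergence, and then let $\delta\to0$.

Put $\eta=\mu_h-\ell\lambda_\zeta-\theta\omega$. This measure has mass zero, so Lemma 3 gives $D(\eta,\omega)=0$ and $D(\omega,\omega)=1$. The four contributions therefore sum to at most $\frac12D(\eta,\eta)+o(1)$.

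By Eq. (C3), $\eta$ has density $\frac\epsilon2(s_h-\ell s)g+O_T(\epsilon^2)$. Lemma 3 now gives

$$
\tfrac12D(\eta,\eta)=w(s_h-\ell s)^2+O_T(\epsilon^3).
$$

Since $(s_h-\ell s)^2+\theta\ell s^2=\theta+\ell(s-s_h)^2$, Eq. (C4) follows.

**Moving the contour.** Define

$$
v=\frac1i\int_{-iT}^{iT}\exp\!\Big(\frac{N^2wz^2}{2T^2}\Big)\,Y_z\,dz.
$$

By Eq. (C2),

$$
\langle Y_0|v\rangle=\int_{-T}^Te^{-N^2wr^2/(2T^2)}\prod_{j=1}^L\cos^q\!\Big(\frac{\epsilon r|\nabla u(y_j)|}4\Big)\,dr.
$$

For small $\epsilon$, the integrand is positive, and it is at least $1/2$ on $|r|\le1/N$. Thus $\|v\|\ge1/N$.

To expand $v$ under hypothesis $h$, deform the contour to the polygonal path

$$
-iT\ \longrightarrow\ s_h-iT\ \longrightarrow\ s_h+iT\ \longrightarrow\ iT.
$$

The Gaussian weight adds $w(s^2-r^2)/T^2$ to the right side of Eq. (C4). Apart from the error terms, the total on the vertical segment is at most $w(\theta+T^{-2})$. On the horizontal segments, it is at most $w(\theta+\ell+T^{-2}-1)=wT^{-2}$. Hence $v$ has expansions under both hypotheses with

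$$
N^{-2}\log A^2\le w(\theta+T^{-2})+O_T(\epsilon^3)+o(1).
$$

Equations (B1) and (C1) give

$$
\limsup_{N\to\infty}\frac{-\log P_e^{(M)}}{ME}\le\frac12\Big(1+\frac1{\theta T^2}\Big)+O_T(\epsilon).
$$

Let $\epsilon\to0$ and then $T\to\infty$. This proves the case $\theta<1$.

### 2. Above the threshold

We use a support test, as in Refs. [2,3], and bound its Gram matrix explicitly. Fix $1<\theta'<\theta$, put $n_0=\lceil\theta'N\rceil$, and write $x_i=\psi_i^{(0)}$.

**Dual vectors.** For small $\epsilon$, the measure $\nu=\theta'\omega-\mu_0$ is positive and has mass $\theta'-1$. Choose $n_0-N+1$ points $b_l$ such that

$$
\frac1N\sum_l\delta_{b_l}\to\nu,\qquad-\frac1{N^2}\sum_{i,l}\log c(x_i,b_l)\to D(\mu_0,\nu).
$$

Independent points drawn from $\nu/(\theta'-1)$ satisfy both limits in probability, so such a choice exists. For the second limit, the mean converges because the logarithmic potential of $\nu$ is continuous. The variance is $O(1/N)$ because the functions $\log c(x,\cdot)$ are uniformly bounded in $L^2(\nu)$.

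Define the homogeneous polynomials of degree $n_0$

$$
Q_i(x)=\prod_{k\ne i}[x,x_k]\prod_l[x,b_l].
$$

Regularity gives

$$
\frac1{N^2}\sum_i\log|Q_i(x_i)|^2\longrightarrow-D(\mu_0,\theta'\omega)=-\theta'.
$$

The counting measure of all the $x_k$ and $b_l$, divided by $N$, tends to $\theta'\omega$. Replacing $c$ by $\max(c,\delta)$ as before, we obtain $N^{-1}\log|Q_i(x)|^2\le-\theta'+o(1)$, uniformly in $i$ and in the unit vector $x$.

Define $\tilde x_i\in\operatorname{Sym}^{n_0}(\mathbb C^2)$ by $\langle\tilde x_i|x^{\otimes n_0}\rangle=Q_i(x)/Q_i(x_i)$. Then $\langle\tilde x_i|x_k^{\otimes n_0}\rangle=\delta_{ik}$. The Haar average of $|x\rangle\langle x|^{\otimes n_0}$ is the symmetric projector divided by $n_0+1$, so

$$
1\le\|\tilde x_i\|^2=(n_0+1)\frac{\int|Q_i|^2d\omega}{|Q_i(x_i)|^2}.
$$

The two preceding estimates imply

$$
B:=\prod_{i=1}^N\|\tilde x_i\|^2=e^{o(N^2)}.
$$

For $n\ge n_0$, the vectors $\tilde x_i\otimes x_i^{\otimes(n-n_0)}$ have the same norms and are dual to the $x_k^{\otimes n}$.

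**The test.** Keep only the labels in $S=\{j:n_j\ge n_0\}$. For each injection $\alpha:S\to[N]$, put $\Psi_\alpha=\bigotimes_{j\in S}x_{\alpha(j)}^{\otimes n_j}$. Measure the projector $\Pi$ onto the span of these vectors, and declare $h=0$ on the positive outcome. There is no error under $h=0$.

There are at most $N!$ vectors $\Psi_\alpha$, and they have dual vectors of squared norm at most $B$. Their Gram matrix therefore has least eigenvalue at least $1/(N!B)$. Consequently,

$$
\Pi\le N!\,B\sum_\alpha|\Psi_\alpha\rangle\langle\Psi_\alpha|.
$$

Under $h=1$ with hidden permutation $\pi$, the conditional error is at most

$$
N!\,B\sum_{\tau\in S_N}\prod_{j\in S}F_{\tau(j),\pi(j)}^{\,n_j}.
$$

The multinomial counts are independent Poisson variables of mean $m=M/N$, conditioned on an event of probability at least $1/(e\sqrt M)$. Since $\theta'<\theta$, there is $\kappa\in(0,1]$, independent of $\epsilon$, with $\Pr[\operatorname{Poi}(m)<n_0]\le e^{-m\kappa}$ for large $N$.

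The factor of label $j$ equals $F^{n_j}$ if $j\in S$ and equals $1$ otherwise. Its Poisson mean is at most

$$
e^{-m(1-F)}+e^{-m\kappa}\le2e^{-m\min(1-F,\kappa)}.
$$

Let $W_\kappa$ be the transport cost between $\mu_0$ and $\mu_1$ for the cost $\min(c,\kappa)$. Multiplying over labels gives

$$
P_e^{(M)}\le e\sqrt M\,2^N(N!)^2B\,e^{-M(W_\kappa-o(1))}=e^{-M(W_\kappa-o(1))}.
$$

Lemma 3 gives $W_\kappa=2w+O_\kappa(\epsilon^3)$. Comparison with Eq. (C1) completes the proof of Theorem 3. $\square$

### 3. Proof of Corollary 2

Let $\mu$ be a probability measure with bounded density. Then $\log c$ is $\mu\otimes\mu$-integrable. The strong law for U-statistics [14] says that the average of an integrable symmetric kernel over pairs of independent samples converges almost surely to its mean. Together with the convergence of empirical measures, this shows that independent samples are almost surely $\mu$-regular.

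A uniform qubit ensemble is a $t$-design exactly when its Bloch vectors integrate all polynomials of degree at most $t$ correctly. Let $\mathcal P$ be the space of such real polynomials with mean zero. For $f\in\mathcal P$, put $U_f(x)=(x+\nabla f(x))/|x+\nabla f(x)|$. Starting from a $\mu_h$-regular sequence, consider the maps $\mathcal P\to\mathcal P^*$ given by

$$
f\longmapsto\Big(\phi\mapsto\frac1N\sum_i\phi(U_fx_i)\Big).
$$

Near $f=0$, they converge in $C^1$ to the corresponding map for $\mu_h$. That map vanishes at $0$, since $g_h$ is a harmonic of degree $t+1$. Its derivative is the positive definite form $\int\nabla f\cdot\nabla\phi\,d\mu_h$.

By the inverse function theorem, the maps have zeros $f_N\to0$ for large $N$. The points $U_{f_N}x_i$ are exact $t$-designs. Since $U_{f_N}$ tends to the identity in $C^1$, all pairwise distances change by a uniform factor $1+o(1)$. The new sequence is therefore still $\mu_h$-regular. $\square$

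## Appendix D: Proof of Theorem 4

**Upper bound.** For $E\le1$, we have $e^E-1\le2E$. Apply Eq. (4) and $1+2t\le(1+t)^2$.

**Reduction to equal counts.** Put $m=\lceil M/N\rceil$, $n=m+\lfloor1/E\rfloor$ and $X=nE$. Then

$$
ME/N\le X\le ME/N+2.
$$

A Poisson variable of integer mean $m$ is at least $m$ with probability at least $1/2$. It is at least $4m$ with probability at most $1/4$, and its mass function decreases beyond $m$. Hence it lies in $[m,n]$ with probability at least

$$
\frac14\min\Big\{1,\frac{n-m+1}{3m}\Big\}\ge\frac1{12X}.
$$

Take $N$ independent such counts. Given their sum, they are multinomial. If all of them lie in $[m,n]$, their sum is at least $M$. The two monotonicity properties following Eq. (1) therefore imply

$$
2P_e^{(M)}\ge(12X)^{-N}\operatorname{err}(n,\dots,n).\tag{D1}
$$

**The ensembles.** Set

$$
q=\min\{\lfloor N/2\rfloor,\lfloor e^{-20}X\rfloor\},\qquad r=\lfloor N/(2q)\rfloor\ge N/(4q).
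$$

By increasing $C_0$, we may assume that $q$ exceeds any prescribed absolute constant. Choose $0<a<b$ with $b-a=\sqrt E$ and $nab=q$. The ring of radius $a$ consists of the coherent states $|ae^{2\pi ik/q}\rangle$, $0\le k<q$.

Use mutually orthogonal sectors, each a copy of one bosonic mode. In the first $r$ sectors, $\mathcal E_0$ has the ring of radius $a$ and $\mathcal E_1$ has the ring of radius $b$. In the next $r$ sectors, exchange the radii. In each of $N-2rq$ further sectors, give $\mathcal E_0$ the state $|a\rangle$ and $\mathcal E_1$ the state $|b\rangle$.

Every cross fidelity is at most $e^{-(b-a)^2}$, with equality along a perfect matching. Thus the exponent is $E$. All the states lie in a space of dimension at most $2N$.

**Slater determinants.** Define

$$
S_a=\frac1{\sqrt{q!}}\sum_{\pi\in S_q}\operatorname{sgn}(\pi)\bigotimes_{j=1}^q|ae^{2\pi i\pi(j)/q}\rangle^{\otimes n},
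$$

and define $S_b$ in the same way. Their inner products are determinants of circulant matrices. Diagonalizing gives, for $a',b'\in\{a,b\}$,

$$
\langle S_{a'}|S_{b'}\rangle=e^{-qn(a'-b')^2/2}\,\Gamma(na'b'),\qquad 
\Gamma(s)=\prod_{k=0}^{q-1}q\Pr[\operatorname{Poi}(s)\equiv k\ (\mathrm{mod}\ q)].
$$

The arithmetic–geometric mean inequality gives $\Gamma\le1$. The $k$-th probability lies between $e^{-s}s^k/k!$ and $s^k/k!$. With $Z(s)=\prod_{k=0}^{q-1}(qs^k/k!)$, we thus have

$$
e^{-qs}Z(s)\le\Gamma(s)\le Z(s),\qquad Z(q)\ge1.
$$

Since $nb^2\ge X$, we have $na^2\le q^2/X$, and so $\Gamma(na^2)\le Z(q)(q/X)^{\binom q2}$. Using $X/q\ge e^{20}$ and $\binom q2\ge q^2/4$, we find

$$
\frac{\Gamma(q)^4}{\Gamma(na^2)\Gamma(nb^2)}\ge e^{-4q^2}(X/q)^{\binom q2}\ge(X/q)^{q^2/20}.\tag{D2}
$$

**Lower bound.** Let $v_h$ be the product of the $2r$ Slater determinants for $\mathcal E_h$ and the $n$-th tensor powers of its remaining states. Then

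$$
|\langle v_0|v_1\rangle|^2=e^{-NX}\Gamma(q)^{4r},\qquad\|v_h\|^2=[\Gamma(na^2)\Gamma(nb^2)]^r.
$$

Apply Lemma 1 with $G=(S_q)^{2r}$, for which $|G|\le q^N$ and $A=|G|^{-1/2}$. Together with Eqs. (D1) and (D2), this gives

$$
\log P_e^{(M)}+ME\ge\frac{Nq}{80}\log\frac Xq-N\log(12Xq)-2N-\log4\ge\frac{Nq}{100}\log\frac Xq.
$$

The last step holds for large $q$, because $\log(Xq)=\log(X/q)+2\log q$.

If $q=\lfloor e^{-20}X\rfloor$, the right side is at least a constant times $NX\ge N^2\log(1+X/N)$. Otherwise $q=\lfloor N/2\rfloor\ge N/3$, and $X/q\ge\max\{2,2X/N\}\ge1+X/N$. In both cases, the right side is at least $c_0N^2\log(1+ME/N^2)$. $\square$

## Appendix E: Mathematical supplements

The following facts are standard. The last is the linearization of the quadratic transport cost [13], in the truncated form that we need.

**Lemma 3.** *In the notation of Appendix C, $D(\alpha,\omega)$ equals the total mass of $\alpha$, and $D(g\omega,g\omega)=J$. For every fixed $\kappa\in(0,1]$,*

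$$
W_\kappa=\epsilon^2J/4+O_\kappa(\epsilon^3).
$$

*Proof.* For fixed $x$ and $y\sim\omega$, the variable $c(x,y)$ is uniform on $[0,1]$. This gives the first claim.

Relative to $\omega$, we have $\Delta_x\log c(x,y)=\delta_y-1$. The logarithmic potential of $g\omega$ is therefore $u$ plus a constant. Hence $D(g\omega,g\omega)=\int ug\,d\omega=J$.

For the upper bound on $W_\kappa$, let $f_s$ be the density of $(1-s)\mu_0+s\mu_1$. Since $\partial_sf_s=-\operatorname{div}(\epsilon\nabla u)$, the flow with velocity $\epsilon\nabla u/f_s$ transports $\mu_0$ to $\mu_1$. The cost $c$ is at most one quarter of the squared geodesic distance, so

$$
W_\kappa\le W_1\le\frac{\epsilon^2}4\int_0^1\!\!\int\frac{|\nabla u|^2}{f_s}\,d\omega\,ds=\frac{\epsilon^2J}4+O(\epsilon^3).
$$

For the lower bound, write $c_\kappa=\min(c,\kappa)$. There is a constant $C_\kappa$ such that

$$
u(y)-u(x)\le2|\nabla u(x)|\sqrt{c_\kappa(x,y)}+C_\kappa c_\kappa(x,y).
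$$

This follows from Taylor's theorem when $c\le\kappa$, and from the boundedness of $u$ otherwise. Integrate against an optimal coupling and apply Cauchy–Schwarz:

$$
\epsilon J\le2\sqrt{(J+O(\epsilon))\,W_\kappa}+C_\kappa W_\kappa.
$$

Since $W_\kappa=O(\epsilon^2)$, rearranging gives $W_\kappa\ge\epsilon^2J/4-O_\kappa(\epsilon^3)$. $\square$
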